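\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathcal{S}}
\newcommand{\bA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cond}{\,|\,}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\Plan}{\mathsf{Plan}}

\begin{document}

\title{Planning at the Monte Carlo Rate in High Dimensions\\ with Kernel and Neural Network Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
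For reinforcement learning with a simulator and kernel or two-layer neural network approximation, fitted Q-iteration attains the dimension-independent rate $n^{-1/4}$, which is the rate of regression in these spaces. This paper shows that the optimal value and a near-optimal action at any given state can be found at the Monte Carlo rate $n^{-1/2}$. Our algorithm makes $\tilde O(\epsilon^{-2})$ simulator calls, with polynomial dependence on the episode length and the number of actions. It needs only that the optimal Q-function lie in the function space and that the transition probabilities have bounded $L^2$ densities with respect to some unknown distribution. It never evaluates a density. More generally, a value class with Rademacher complexity $n^{-1/p}$, $p\ge2$, leads to $\tilde O(\epsilon^{-p})$ calls, and we prove a matching lower bound. When the transition densities themselves lie in the function space and their reference distribution can be sampled, a regression-based algorithm attains every exponent larger than $2$, whatever the value of $p$. Finally, in the kernel setting, the minimax loss with $n$ training samples and $m$ simulator calls per decision is $\min\{n^{-1/4},m^{-1/2}\}$ up to logarithmic factors.
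\end{abstract}

\section{Introduction}

The benchmark for numerical methods in high dimensions is Monte Carlo integration, which reaches accuracy $\epsilon$ with $O(\epsilon^{-2})$ samples in any dimension. In reinforcement learning (RL) with a simulator, this is the cost of evaluating one given policy. It is natural to ask whether finding the optimal value, or acting optimally, costs essentially more. Tree search has no dependence on the dimension, but its cost is exponential in the episode length $H$~\cite{KMN}. Function approximation avoids this exponential cost, but it normally inherits the slower convergence of nonparametric regression.

Long, Han and E~\cite{LHE} studied this problem for the reproducing kernel Hilbert space (RKHS) and the Barron space. They assume that the rewards and the transition densities lie in the function space and that good sampling distributions are given. They prove that regularized fitted Q-iteration has error $\tilde O(n^{-1/4})$, independently of the dimension. Since $n^{-1/4}$ is also the minimax rate of regression in these spaces as the dimension grows, they conclude that the rate is asymptotically optimal. They also ask how far their assumptions can be relaxed and how the sampling distributions should be chosen.

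In this work, we show that the regression rate limits only policies that stop using the simulator after training. An agent that may call the simulator when it makes a decision can attain the Monte Carlo rate, with all calls counted, and under weaker assumptions. Writing $A$ for the number of actions, we prove the following.
\begin{enumerate}
\item Suppose that the optimal value functions lie in a class with Rademacher complexity $O(n^{-1/p})$, $p\ge 2$, and that the transition probabilities have bounded $L^2$ densities with respect to an unknown distribution. Then the optimal Q-values at any state can be computed to accuracy $\epsilon$ with $\tilde O(\mathrm{poly}(H,A)\,\epsilon^{-p})$ calls (Theorem~\ref{thm:main}). No sampling distribution and no closure under the Bellman operator are needed. For the RKHS and Barron models of~\cite{LHE}, the error with $n$ calls is $\tilde O(H^4A^2n^{-1/2})$ (Proposition~\ref{prop:spaces}).
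\item The exponent $p$ is optimal under these assumptions. Without a value class, the cost is exponential in $H$ (Theorem~\ref{thm:lower}).
\item Suppose that the transition densities lie in the function space, as in~\cite{LHE}, and that their reference distribution can be sampled. Then any polynomial bound on the Rademacher complexity yields a cost of $\epsilon^{-2-\alpha}$ for every fixed $\alpha>0$, again with polynomial dependence on $H$ and $A$ (Theorem~\ref{thm:fqi}). This algorithm uses only least squares and a lookahead of bounded depth. For kernels it runs in polynomial time.
\item With $n$ calls in training and $m$ calls per decision, every agent loses $\Omega(\min\{n^{-1/4},m^{-1/2}\})$ on some kernel or Barron problem (Theorem~\ref{thm:tradeoff}). Calls at decision time are therefore necessary for the improvement.
\end{enumerate}

The main idea is as follows. To integrate a value function to accuracy $\epsilon$, it suffices to know it to accuracy $\gamma$ at about $(\gamma/\epsilon)^2$ random states, for each scale $\gamma\ge\epsilon$. To avoid exponential branching, the same states must serve many state-action pairs. This calls for importance weights, and the true weights cannot be learned from samples. However, weights only need to integrate the functions in the value class correctly. We show that such weights, nonnegative and with bounded second moments, exist on the pooled simulator outputs as soon as there are enough samples for uniform convergence over the class. A convex program finds them. Uniform convergence takes $\epsilon^{-2}$ samples in the RKHS and the Barron space, whereas regression takes $\epsilon^{-4}$.

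\textbf{Related Literature.}
Other analyses of kernel RL with a simulator give bounds in terms of the information gain~\cite{Yeh} or the perturbational complexity~\cite{LH}, and their algorithms fit the rewards or the Q-function by regression. Under realizability alone, the closest work is~\cite{MFR}. For a finite class containing the optimal Q-function, it learns a policy with a number of calls of order $\epsilon^{-4}$. It uses a coverage condition on occupancy measures rather than on transitions, and its policy does not need the simulator. The same paper also studies a recursive search under pushforward coverability~\cite{XJ,AFK}, the $L^\infty$ form of our Assumption~\ref{assu:cover}. For linear optimal value functions, \cite{Weisz} gives a planner whose cost is exponential in $A$.

Without function approximation, planning at a single state is studied in~\cite{KMN,Grill,BJKK,OneState}. Repeatedly nested expectations can be estimated at nearly the Monte Carlo rate, with a constant that is exponential in the depth~\cite{SW}. When the transition densities can be evaluated, the random grid and stochastic mesh methods~\cite{Rust,BG} apply. The bounds in~\cite{Rust,BSZ} are of order $\epsilon^{-4}$ and polynomial in the horizon, and multilevel variants for optimal stopping appear in~\cite{BDN}. Access to densities is much stronger than access to samples: Theorem~\ref{thm:lower} shows that bounded densities alone do not permit efficient planning from samples.

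Several ingredients of our algorithms are classical. The telescoping estimator is multilevel Monte Carlo~\cite{Heinrich,Giles}, and its recursive use resembles multilevel Picard iteration~\cite{EHJK}. Choosing mesh weights by matching moments was proposed in~\cite{BGH} and is related to kernel mean matching~\cite{KMM}. Our proof that good weights exist uses the balance heuristic of~\cite{VG}. Estimating corrections to a previous value function is a known variance reduction device~\cite{Munos,SWWY}; see also~\cite{Tosatto}. To our knowledge, no earlier published result attains the Monte Carlo rate for these high-dimensional models from samples alone with a cost polynomial in $H$.

\textbf{Notation.}
We write $[H]=\{1,\dots,H\}$ and $\mu f=\int f\rmd\mu$. The $L^q(\mu)$ norm is $\|\cdot\|_{q,\mu}$, and $\mathcal K_H t=\min\{\max\{t,0\},H\}$. The $\xi_i$ are independent uniform signs. The letter $c$ denotes an absolute constant that may change between occurrences. The notation $\tilde O(\cdot)$ hides logarithmic factors and constants depending only on $p$. Every function class is assumed to have a countable subclass that is sequentially dense for pointwise convergence, so that suprema are measurable.

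\section{Background}
We first describe the decision problem and the simulator, and then the two function spaces.

\subsection{Markov Decision Processes}
Let $(\bS,\bA,H,\bP,r)$ be an episodic Markov decision process (MDP). The state space $\bS$ is a Borel subset of $\bR^d$, and the action space has $A=|\bA|\ge2$ elements. At step $h$, the reward is $r_h(x,a)\in[0,1]$ and the next state has law $\bP_h(\,\cdot\cond x,a)$. We write $(\bP_hW)(x,a)=\int W(x')\bP_h(\mathrm{d}x'\cond x,a)$. The optimal value functions take values in $[0,H]$ and satisfy
\[
Q_h^*=r_h+\bP_hV_{h+1}^*,\qquad V_h^*(x)=\max_{a\in\bA}Q_h^*(x,a),\qquad V_{H+1}^*=0 .
\]
For any policy $\pi$ with value function $V^\pi$, telescoping gives
\begin{equation}\label{eq:pdl}
V_1^*(x)-V_1^\pi(x)=\EE_\pi\Big[\sum_{h=1}^H\big(V_h^*(S_h)-Q_h^*(S_h,A_h)\big)\,\Big|\,S_1=x\Big].
\end{equation}

Both $\bP$ and $r$ are unknown. A \emph{call} to the simulator takes $(x,a,h)$ and returns $r_h(x,a)$ and an independent sample from $\bP_h(\,\cdot\cond x,a)$. The \emph{planning problem} is to estimate $Q_h^*(x,\cdot)$ at a given state with few calls.

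\subsection{Reproducing Kernel Hilbert Space and Barron Space}
For a continuous positive definite kernel $k$ with $k(x,x)\le1$, let $\mathcal H_k$ be its RKHS. No decay of the eigenvalues is assumed.

For two-layer networks, we take $\bS$ inside the Euclidean unit ball. The Barron space $\mathcal B$~\cite{EMW} consists of the functions
\[
f(x)=\int_{\|\omega\|+|b|\le1}\max\{\omega\cdot x+b,0\}\rmd \pi(\omega,b),
\]
where $\pi$ is a finite signed measure. The norm $\|f\|_{\mathcal B}$ is the least total variation of such a $\pi$. This space contains the bias-free space used in~\cite{LHE}, with no larger norm.

Let $\cF$ be either space. In both cases $\sup_x|f(x)|\le\|f\|_\cF$. The structural condition of~\cite{LHE} is that there are probability distributions $\rho_{h,a}$ such that, for all $h$, $a$ and $x'$,
\begin{equation}\label{eq:LHE}
\bP_h(\mathrm{d}x'\cond x,a)=p_h(x,a,x')\rho_{h,a}(\mathrm{d}x'),\qquad
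\|p_h(\cdot,a,x')\|_\cF\le K_p,\qquad \|r_h(\cdot,a)\|_\cF\le K_r .
\end{equation}
Our main theorem uses only two weak consequences of this condition.

\section{Multilevel Planning and Main Results}
We begin with an algorithm and an error bound for a general value class. We then specialize to the RKHS and the Barron space, and finally give a second algorithm based on regression.

\subsection{A General Framework}

\begin{assu}[General]\label{assu:class}
A class $\cV$ of functions from $\bS$ to $[0,H]$ is given, and $V_h^*\in\cV$ for $2\le h\le H$. There are constants $M\ge1$ and $p\ge2$ such that, for all $n$ and all $x_1,\dots,x_n\in\bS$,
\[
\EE\sup_{v\in\cV}\Big|\frac1n\sum_{i=1}^n\xi_iv(x_i)\Big|\le MHn^{-1/p}.
\]
\end{assu}

\begin{assu}\label{assu:cover}
There are a constant $C\ge1$ and probability distributions $\rho_1,\dots,\rho_{H-1}$ such that $\bP_h(\,\cdot\cond x,a)\ll\rho_h$ and
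\[
\int\Big(\frac{\mathrm{d}\bP_h(\,\cdot\cond x,a)}{\mathrm{d}\rho_h}\Big)^2\rmd\rho_h\le C\qquad\text{for all }x,\ a\text{ and }h<H .
\]
\end{assu}

\begin{rem}
The algorithm knows $\cV$, $M$, $p$ and $C$. It has no access to $\rho_h$. As an example, consider $x'=F_h(x,a)+\mathcal N(0,\sigma^2I_d)$ with an unknown $F_h$ satisfying $\|F_h\|\le1$. Assumption~\ref{assu:cover} then holds with $C=e^{1/\sigma^2}$ in every dimension.
\end{rem}

For finite measures $P$ and $P'$, let $d_\cV(P,P')=\sup_{v\in\cV}|Pv-P'v|$. Algorithm~\ref{alg:plan} defines a recursive procedure $\Plan(h,Y,\eta)$. It estimates $Q_h^*$ on a whole list $Y$ of states, with an error of order $\eta$ per remaining step. Repeated entries of a list are treated as distinct.

Given a target accuracy $\epsilon$, a failure probability $\delta$ and an initial list $Y_*$, all invocations use the parameters
\begin{gather*}
\eta_*=\frac{\epsilon}{3H},\qquad \Lambda=\lceil\log_2(1/\eta_*)\rceil,\qquad \chi=32C,\qquad \lambda=c_1\ln\frac{2A|Y_*|CH}{\epsilon\delta},\\
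n(\eta)=\big\lceil\lambda(c_0MH/\eta)^p\big\rceil,\qquad \tau_l=12\cdot2^l\chi\Lambda H^{3/2},\qquad N_l=\lceil25\lambda\tau_l^2/\chi\rceil .
\end{gather*}
Here $c_0$ and $c_1$ are sufficiently large absolute constants.

\begin{algorithm}[ht]
\caption{Multilevel Planning with Fitted Weights: $\Plan(h,Y,\eta)$}\label{alg:plan}
\begin{enumerate}[leftmargin=*]
\item Let $Z=Y\times\bA$. If $h=H$, call the simulator once at each $z\in Z$ and return the rewards.
\item Call the simulator $n(\eta)$ times at each $z\in Z$. Let $\hat P_z$ be the empirical distribution of the next states of $z$, and let $\cX$ be the list of all $|Z|n(\eta)$ next states.
\item Find probability vectors $\mu$ and $(q_z)_{z\in Z}$ on $\cX$ such that
\begin{equation}\label{eq:program}
d_\cV(q_z,\hat P_z)\le\eta,\qquad \sum_{x\in\cX}\frac{q_z(x)^2}{\mu(x)}\le\chi\qquad\text{for all }z\in Z .
\end{equation}
If there are none, return zeros. Otherwise set $w_z=q_z/\mu$.
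\item Let $\eta_0=\eta$ and $\eta_l=2^l\sqrt H\,\eta$ for $l\ge1$. Let $L$ be the least $l\ge1$ with $\eta_l\ge1$. Put $I_{L-1}=[N_{L-1}]$ and $U_L=0$, and draw $X_i$, $i\in I_{L-1}$, independently from $\mu$.
\item For $l=L-1,\dots,0$:
\begin{enumerate}[(a)]
\item run $\Plan(h+1,(X_i)_{i\in I_l},\eta_l)$, and let $U_l(i)$ be the largest Q-value returned for $X_i$;
\item then, if $l>0$, draw $I_{l-1}$ uniformly among the subsets of $I_l$ of size $N_{l-1}$.
\end{enumerate}
\item Return $\hat Q(z)=r_h(z)+S_z$ for $z\in Z$, where
\begin{equation}\label{eq:estimator}
S_z=\sum_{l=0}^{L-1}\frac1{N_l}\sum_{i\in I_l}\min\{w_z(X_i),\tau_l\}\,\big(U_l(i)-U_{l+1}(i)\big).
\end{equation}
\end{enumerate}
\end{algorithm}

In~\eqref{eq:program} we use $0/0=0$ and $t/0=\infty$ for $t>0$. The feasible set is compact and convex, and for definiteness we take its point of least Euclidean norm. Each invocation starts only one recursive invocation per level, however long its list is. The factor $\sqrt H$ between $\eta_0$ and $\eta_1$ makes the coarse levels so cheap that the cost grows by a factor of only $1+O(1/H)$ per step.

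\begin{thm}\label{thm:main}
Let Assumptions~\ref{assu:class} and~\ref{assu:cover} hold, and let $\epsilon,\delta\in(0,1]$. For every $h\in[H]$ and every finite nonempty list $Y_*$, the output of $\Plan(h,Y_*,\eta_*)$ satisfies
\[
\max_{x\in Y_*,\,a\in\bA}|\hat Q(x,a)-Q_h^*(x,a)|\le\epsilon
\]
with probability at least $1-\delta$. The number of simulator calls is always at most
\[
\tilde O\Big(A\,\big(|Y_*|+CH^4\big)\,(MH^2/\epsilon)^p\Big).
\]
Every call is made at a state in $Y_*$ or at a state previously returned by the simulator.

In addition, there is a randomized policy $\hat\pi$ that makes $\tilde O(ACH^4(MH^3/\epsilon)^p)$ calls per decision, needs no training, and satisfies $V_1^*(x)-V_1^{\hat\pi}(x)\le\epsilon$ for every $x\in\bS$.
\end{thm}

\begin{rem}\label{rem:robust}
The first part of the theorem remains true if each $V_h^*$ is only within $\epsilon/(8H)$ of $\cV$ in the supremum norm; see the proof. The guarantee holds at any prescribed state. This does not conflict with the curse of dimensionality for $L^\infty$ estimation~\cite[Section~5]{LHE}, because the algorithm estimates finitely many values rather than a function on $\bS$.
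\end{rem}

\subsection{RKHS and Barron Space Settings}
For $\cF=\mathcal H_k$ or $\cF=\mathcal B$ and a radius $R$, we choose
\[
\cV=\Big\{\mathcal K_H\max_{a\in\bA}f_a:\ \|f_a\|_\cF\le R\text{ for all }a\in\bA\Big\}.
\]

\begin{prop}\label{prop:spaces}
If $\|Q_h^*(\cdot,a)\|_\cF\le R$ for all $h$ and $a$, then Assumption~\ref{assu:class} holds with $p=2$ and $M=\max\{1,6AR/H\}$.

Under condition~\eqref{eq:LHE}, one can take $R=K_r+HK_p$, and Assumption~\ref{assu:cover} holds with $\rho_h=A^{-1}\sum_a\rho_{h,a}$ and $C=AK_p$. Moreover, for every bounded measurable $W$,
\begin{equation}\label{eq:smoothing}
\|(\bP_hW)(\cdot,a)\|_\cF\le AK_p\|W\|_{1,\rho_h}.
\end{equation}
\end{prop}

\begin{rem}
Thus condition~\eqref{eq:LHE} alone allows us to compute $Q_h^*(x,\cdot)$ to accuracy $\epsilon$ with
\[
\tilde O\big(K_p(K_r+K_p)^2A^4H^8\epsilon^{-2}\big)
\]
calls, for every bounded kernel and for the Barron space, in every dimension. The sampling distributions and the concentration coefficients of~\cite{LHE} are not needed.
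\end{rem}

\subsection{Fitted Q-Iteration with Lookahead}
Theorem~\ref{thm:main} concerns the number of samples. Checking the first constraint in~\eqref{eq:program} requires a maximization over $\cV$, which may be computationally hard. We next show that property~\eqref{eq:smoothing} allows ordinary regression to come arbitrarily close to the Monte Carlo rate.

\begin{assu}\label{assu:smooth}
We can sample from distributions $\rho_1,\dots,\rho_{H-1}$. A normed function space $\cF$ with $\sup_x|f(x)|\le\|f\|_\cF$ is given. There are $K,M\ge1$ and $p\ge2$ such that
\[
\|(\bP_hW)(\cdot,a)\|_\cF\le K\|W\|_{1,\rho_h},\qquad
\EE\sup_{\|f\|_\cF\le1}\Big|\frac1n\sum_{i=1}^n\xi_if(x_i)\Big|\le Mn^{-1/p}
\]
for all $h<H$, $a$, bounded measurable $W$, $n$ and $x_1,\dots,x_n$. Least squares problems over balls of $\cF$ have minimizers.
\end{assu}

No regularity of the rewards is required. Algorithm~\ref{alg:fqi} fits functions $g^j_{h,a}$ in $J$ rounds. They define value functions through $V_h^0=0$, $V^j_{H+1}=0$ and
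\begin{equation}\label{eq:implicit}
V_h^j(x)=\mathcal K_H\max_{a\in\bA}\big[r_h(x,a)+(\bP_hV_{h+1}^{j-1})(x,a)+g_{h,a}^j(x)\big].
\end{equation}
The function $V_h^j$ is not stored. Unrolling~\eqref{eq:implicit} gives a lookahead of depth at most $j$, regardless of $H$, and we evaluate it by simulation as described in Section~\ref{sec:prooffqi}. Given $\alpha\in(0,1]$, we set
\begin{gather*}
J=\lceil8(p+1)/\alpha\rceil,\qquad \theta=\Big(\frac{\epsilon}{2H\sqrt K}\Big)^{1/J},\qquad s_j=H\theta^j,\qquad B_j=2Ks_{j-1},\\
\beta=\frac{\theta^2}{4H^2K^3A},\qquad \delta'=\frac1{8JHA},\qquad n=\Big\lceil M^p\Big(\frac{64}{\beta\delta'}\Big)^{2p}\Big\rceil .
\end{gather*}

\begin{algorithm}[ht]
\caption{Residual Fitted Q-Iteration with Lookahead}\label{alg:fqi}
\begin{enumerate}[leftmargin=*]
\item Set all $g^j_{H,a}=0$. For $j=1,\dots,J$, for $h=H-1,\dots,2$, and for $a\in\bA$:
\begin{enumerate}[(a)]
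\item draw $n$ independent pairs $x_i\sim\rho_{h-1}$, $x_i'\sim\bP_h(\,\cdot\cond x_i,a)$;
\item evaluate $V_{h+1}^j(x_i')$ and $V_{h+1}^{j-1}(x_i')$ to accuracy $\beta B_j/16$, and let $y_i$ be the first estimate minus the second;
\item let $g_{h,a}^j$ minimize $\sum_{i=1}^n(g(x_i)-y_i)^2$ subject to $\|g\|_\cF\le B_j$.
\end{enumerate}
\item Given $(h,x)$, evaluate $(r_h+\bP_hV_{h+1}^J)(x,\cdot)$ to accuracy $\epsilon/2$ and return the result.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:fqi}
Let Assumption~\ref{assu:smooth} hold, and let $\epsilon,\alpha\in(0,1]$. For any $(h,x)$, with probability at least $3/4$, Algorithm~\ref{alg:fqi} returns all the values $Q_h^*(x,a)$, $a\in\bA$, to accuracy $\epsilon$. It makes at most
\[
c_{p,\alpha}\,A^{J+1}(MKHA)^{cp}\,\epsilon^{-2-\alpha}
\]
simulator calls. It solves at most $JHA$ least squares problems, each with $n\le c_{p,\alpha}(MKHA)^{cp}\epsilon^{-\alpha/2}$ data points. Here $c_{p,\alpha}$ depends only on $p$ and $\alpha$.
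\end{thm}

\begin{rem}
Medians of independent runs reduce the failure probability to $\delta$ at a cost factor of $O(\ln(2/\delta))$. Under~\eqref{eq:LHE}, with the sampling distributions suggested in~\cite{LHE}, Assumption~\ref{assu:smooth} holds with $p=2$, $M=3$ and $K=AK_p$. In the RKHS case, each regression is a convex problem in $n$ variables, and each fitted function is a sum of $n$ kernel functions. Hence the running time, and not only the number of calls, scales as $\epsilon^{-2-O(\alpha)}$.
\end{rem}

\section{Proofs of Main Theorems and Supporting Propositions}
We use the following standard inequalities~\cite{BLM,SSBD}.
\begin{itemize}
\item \emph{Chernoff.} A sum of independent $[0,b]$-valued variables with expectation at most $m$ exceeds $2m$ with probability at most $e^{-m/(3b)}$.
\item \emph{Bernstein.} Consider $N$ independent copies of a variable with absolute value at most $b$ and second moment at most $\sigma^2$. With probability at least $1-2e^{-\lambda}$, their average is within $\sqrt{2\sigma^2\lambda/N}+4b\lambda/(3N)$ of the mean. By~\cite[Theorem~4]{Hoeffding}, the same holds for sampling without replacement from a finite population.
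\item \emph{Contraction.} If the $\phi_i$ are $b$-Lipschitz, then $\EE\sup_f\sum_i\xi_i\phi_i(f(x_i))\le b\,\EE\sup_f\sum_i\xi_if(x_i)$.
\end{itemize}
We also use symmetrization and the bounded differences inequality.

\subsection{Proof of Theorem~\ref{thm:main}}
We first show that the program~\eqref{eq:program} is feasible. We then analyze the estimator~\eqref{eq:estimator}, and finally the recursion. The first lemma is a uniform deviation bound that depends on the total weight of a sample and not on its size.

\begin{lem}\label{lem:deviation}
Let $X_1,\dots,X_m$ be independent states, and let $\phi_i:\bS\to[0,1]$ be measurable functions with $\sum_i\EE\phi_i(X_i)\le n$, where $n\ge\lambda\ge2$. Under Assumption~\ref{assu:class}, with probability at least $1-e^{-\lambda}$,
\[
\Gamma:=\sup_{v\in\cV\cup\{H\}}\Big|\frac1n\sum_{i=1}^m\big[(\phi_iv)(X_i)-\EE(\phi_iv)(X_i)\big]\Big|\le cH\Big(Mn^{-1/p}+\sqrt{\lambda/n}\Big).
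\]
\end{lem}

\begin{proof}
Given the states, let $b_i$ be independent Bernoulli variables with means $\phi_i(X_i)$. Write $\|\cdot\|_\lambda$ for the $L^\lambda$ norm of a random variable. Symmetrization, followed by Jensen's inequality in the $b_i$, gives
\[
\|\Gamma\|_\lambda\le\frac2n\Big\|\sup_v\Big|\sum_i\xi_i\phi_i(X_i)v(X_i)\Big|\Big\|_\lambda
\le\frac2n\Big\|\sup_v\Big|\sum_i\xi_ib_iv(X_i)\Big|\Big\|_\lambda .
\]
Condition on the states and the $b_i$, and let $T=\sum_ib_i$. The last supremum has mean at most $MHT^{1-1/p}+H\sqrt T$. It depends on $T$ signs, each of which can change it by at most $2H$. By the bounded differences inequality, its conditional $L^\lambda$ norm is at most $MHT^{1-1/p}+cH\sqrt{\lambda T}$.

Unconditionally, the $b_i$ are independent, so $\EE e^T\le e^{(e-1)n}$. Hence $\Pr(T>2n+t)\le e^{-t}$ and $\|T\|_\lambda\le2n+\lambda\le3n$. It follows that $\|\Gamma\|_\lambda\le cH(Mn^{-1/p}+\sqrt{\lambda/n})$. Finally, $\Pr(\Gamma>e\|\Gamma\|_\lambda)\le e^{-\lambda}$ by Markov's inequality.
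\end{proof}

\begin{lem}\label{lem:weights}
Fix an input $(h,Y,\eta)$ with $h<H$ and $\eta<1$, and write $P_z=\bP_h(\,\cdot\cond z)$. With probability at least $1-4|Z|e^{-\lambda}$, the program~\eqref{eq:program} is feasible and every feasible point satisfies $d_\cV(q_z,P_z)\le6\eta/5$ for all $z\in Z$.
\end{lem}

\begin{proof}
Let $n=n(\eta)$ and $u=\eta/(5H)\le1/5$. Since $p\ge2$ and $M\ge1$, a large enough $c_0$ ensures that the bound in Lemma~\ref{lem:deviation} is at most $uH$ and that $un\ge3\lambda$. Applying that lemma with $\phi_i=1$ to the $n$ samples of $z$ gives
\begin{equation}\label{eq:empirical}
d_\cV(\hat P_z,P_z)\le uH=\eta/5,
\end{equation}
except with probability $e^{-\lambda}$. This proves the assertion about feasible points.

To prove feasibility, we construct a solution from the unknown densities. Let
\[
f_z=\frac{\mathrm{d}P_z}{\mathrm{d}\rho_h},\qquad g_z=\min\{f_z,C/u\},\qquad F=\sum_{z\in Z}f_z .
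\]
Since $0\le f_z-g_z\le uf_z^2/C$, we have $\int(f_z-g_z)\rmd\rho_h\le u$. Almost surely $F>0$ on $\cX$, and for every measurable $\psi\ge0$,
\begin{equation}\label{eq:intensity}
\EE\sum_{x\in\cX}\psi(x)=n\int\psi F\rmd\rho_h .
\end{equation}
For $x\in\cX$, define
\[
\tilde q_z(x)=\frac{g_z(x)}{nF(x)},\qquad \tilde\mu(x)=\frac1{n\max\{F(x),1\}} .
\]

Apply Lemma~\ref{lem:deviation} to the whole list $\cX$ with $\phi_i=g_z/F\in[0,1]$. By~\eqref{eq:intensity}, the total expected weight is at most $n$, and $\EE\tilde q_zv=\int g_zv\rmd\rho_h$. Hence, except with probability $e^{-\lambda}$,
\[
|\tilde q_zv-P_zv|\le2uH\qquad\text{for all }v\in\cV\cup\{H\}.
\]
Taking $v=H$ shows that the total mass $m_z$ of $\tilde q_z$ satisfies $|m_z-1|\le2u$, so $m_z\ge1/2$. Put $q_z=\tilde q_z/m_z$. Then $|q_zv-\tilde q_zv|=|1-m_z|\,q_zv\le2uH$. Together with~\eqref{eq:empirical}, this gives $d_\cV(q_z,\hat P_z)\le5uH=\eta$, which is the first constraint.

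Next, the terms $\tilde\mu(x)$ are at most $1/n$, and their sum has expectation at most $1$ by~\eqref{eq:intensity}. So the total mass of $\tilde\mu$ is at most $2$, except with probability $e^{-n/3}\le e^{-\lambda}$. Since $g_z\le F$,
\[
\frac{\tilde q_z(x)^2}{\tilde\mu(x)}=\frac{g_z(x)^2\max\{F(x),1\}}{nF(x)^2}\le\frac{\max\{g_z(x),1\}}n\le\frac C{un},
\qquad
\EE\sum_{x\in\cX}\frac{\tilde q_z(x)^2}{\tilde\mu(x)}\le\int(g_z^2+g_z)\rmd\rho_h\le2C .
\]
This sum is therefore at most $4C$, except with probability $e^{-2un/3}\le e^{-\lambda}$. Let $\mu$ be the normalization of $\tilde\mu$. Then $\sum_xq_z(x)^2/\mu(x)\le2\cdot4C/m_z^2\le32C$, which is the second constraint. We have excluded $3|Z|+1$ events, each of probability at most $e^{-\lambda}$.
\end{proof}

The errors of a recursive invocation can be biased and can depend on its whole input list. The next lemma allows for this. It requires only that each subsample be drawn after the estimates on the larger sample have been produced.

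\begin{lem}\label{lem:multilevel}
Let $\mu$ be a probability measure, and let $w_z\ge0$, $z\in Z$, satisfy $\mu w_z=1$ and $\mu w_z^2\le\chi$. Let $0\le\gamma_0\le\dots\le\gamma_L$ with $\gamma_1>0$ and $1\le L\le\Lambda$, and let $V$ be a fixed measurable function with $|V|\le\gamma_L$. For $\eta>0$ and $0\le l<L$, set
\[
\tau_l=2\chi\Lambda\gamma_{l+1}/\eta,\qquad N_l=\lceil25\lambda\tau_l^2/\chi\rceil .
\]
Generate $X_i$, $I_l$ and $U_l$ in the order of steps 4 and 5 of Algorithm~\ref{alg:plan}, with $U_L=0$, but let each $U_l$, $l<L$, come from an arbitrary randomized procedure. Define $S_z$ by~\eqref{eq:estimator}.

Outside an event of probability at most $5|Z|Le^{-\lambda}$, the following implication holds: if $|U_l(i)-V(X_i)|\le\gamma_l$ for all $l<L$ and $i\in I_l$, then $|S_z-\mu(w_zV)|\le\gamma_0+\eta$ for all $z\in Z$.
\end{lem}

\begin{proof}
Fix $z$. For $l<L$, let $w^l=\min\{w_z,\tau_l\}$, let $\mu_l$ denote the average over $I_l$, and let $D_l(i)$ be $U_l(i)-V(X_i)$ truncated to $[-\gamma_l,\gamma_l]$. Set $w^L=w_z$, $\mu_L=\mu$ and $D_L=-V$. Under the premise of the implication, $U_l-U_{l+1}=D_l-D_{l+1}$ on $I_l$. Rearranging~\eqref{eq:estimator} then gives
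\begin{equation}\label{eq:abel}
S_z-\mu(w_zV)=\mu_0(w^0D_0)+\sum_{l=0}^{L-1}\mu_{l+1}\big((w^{l+1}-w^l)D_{l+1}\big)+\sum_{l=0}^{L-1}(\mu_{l+1}-\mu_l)(w^lD_{l+1}).
\end{equation}
We bound the right side without using the premise.

The index sets are independent of the $X_i$, so $(X_i)_{i\in I_l}$ is an independent sample from $\mu$. By Chernoff's inequality,
\begin{equation}\label{eq:second}
\mu_l\big((w^l)^2\big)\le2\chi,
\end{equation}
except with probability $\exp(-\chi N_l/(3\tau_l^2))\le e^{-\lambda}$ for each $l<L$. For $l=L$ it holds by assumption. Now $w^{l+1}-w^l=(w^{l+1}-\tau_l)_+\le(w^{l+1})^2/(4\tau_l)$. So each term of the first sum in~\eqref{eq:abel} has absolute value at most $\gamma_{l+1}\chi/(2\tau_l)=\eta/(4\Lambda)$.

For the second sum, condition on everything that precedes the drawing of the level-$l$ sample. This fixes $\mu_{l+1}$ and $D_{l+1}$, and it determines whether~\eqref{eq:second} holds at level $l+1$. If it does, then $w^lD_{l+1}$ is bounded by $\tau_l\gamma_{l+1}$ and has second moment at most $2\chi\gamma_{l+1}^2$ under $\mu_{l+1}$. The level-$l$ sample is drawn from $\mu_{l+1}$, independently if $l=L-1$ and without replacement otherwise. By Bernstein's inequality, except with probability $2e^{-\lambda}$,
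\[
|(\mu_{l+1}-\mu_l)(w^lD_{l+1})|\le\gamma_{l+1}\Big(\sqrt{\frac{4\chi\lambda}{N_l}}+\frac{4\tau_l\lambda}{3N_l}\Big)
\le\Big(\frac25+\frac4{75}\Big)\frac{\gamma_{l+1}\chi}{\tau_l}\le\frac\eta{4\Lambda}.
\]

Finally, the same computation for the independent sample indexed by $I_0$ gives $\mu_0w^0\le1+\eta/(4\Lambda\gamma_1)$, except with probability $2e^{-\lambda}$. Hence $|\mu_0(w^0D_0)|\le\gamma_0+\eta/(4\Lambda)$. Adding the bounds gives $\gamma_0+(2L+1)\eta/(4\Lambda)\le\gamma_0+\eta$. The excluded probability is at most $(3L+2)e^{-\lambda}\le5Le^{-\lambda}$ for each $z$.
\end{proof}

We now turn to the recursion. Every invocation has a tolerance $\eta\in[\eta_*,1)$, and hence $L\le\Lambda$.

\medskip\noindent\emph{Number of calls.}
Let $\bar n(\eta)=\lambda(c_0MH/\eta)^p$, so that $n(\eta)\le2\bar n(\eta)$. Since $p\ge2$,
\begin{equation}\label{eq:gap}
\bar n(\eta_l)\le\frac{\bar n(\eta)}{4^lH}\quad(l\ge1),\qquad\text{and so}\qquad\sum_{l=0}^{L-1}\bar n(\eta_l)\le\Big(1+\frac1{3H}\Big)\bar n(\eta).
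\end{equation}
An invocation makes at most $2A|Y|\bar n(\eta)$ calls in its own steps 1 and 2. Since $N_l\le c\,4^lC\lambda\Lambda^2H^3$, its immediate children make at most $D\bar n(\eta)$ such calls in total, where $D=cAC\lambda\Lambda^3H^3$. By~\eqref{eq:gap} and backward induction, all proper descendants of an invocation at step $h$ make at most $G_h\bar n(\eta)$ calls, where
\[
G_H=0,\qquad G_h=D+\Big(1+\frac1{3H}\Big)G_{h+1}.
\]
Thus $G_h\le e^{1/3}HD\le2HD$. The total number of calls is at most $2(A|Y_*|+HD)\bar n(\eta_*)$, as claimed.

Inequality~\eqref{eq:gap} also holds with $\eta^{-2}\ge1$ in place of $\bar n(\eta)$. The same induction therefore shows that there are at most $2H\eta_*^{-2}$ invocations.

\medskip\noindent\emph{Failure probability.}
For each invocation with $h<H$, we apply Lemma~\ref{lem:weights} conditionally on its input. If the program is feasible, we condition also on $\cX$ and apply Lemma~\ref{lem:multilevel} with
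\[
V=V_{h+1}^*,\qquad\gamma_0=3(H-h-1)\eta,\qquad\gamma_l=3H\eta_l\quad(1\le l\le L).
\]
These choices give exactly the $\tau_l$ and $N_l$ of the algorithm, and $\gamma_L\ge H$. The two exceptional events have total probability at most $9|Z|\Lambda e^{-\lambda}$. Moreover,
\[
|Z|\le A\max\{|Y_*|,N_{\Lambda-1}\}\le cA|Y_*|C\lambda\Lambda^2H^3\eta_*^{-2}.
\]
By a union bound over the invocations, if $c_1$ is large enough, no exceptional event occurs with probability at least $1-\delta$.

\medskip\noindent\emph{Error propagation.}
On this event, we claim that every invocation with input $(h,Y,\eta)$ has error at most $3(H-h)\eta$. For $h=H$ the output is exact. Suppose that the claim holds at step $h+1$. Taking a maximum over actions does not increase the error, so
\[
|U_l(i)-V_{h+1}^*(X_i)|\le3(H-h-1)\eta_l\le\gamma_l .
\]
Since $\mu(w_zV_{h+1}^*)=q_zV_{h+1}^*$ and $V_{h+1}^*\in\cV$, Lemmas~\ref{lem:weights} and~\ref{lem:multilevel} give
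\[
|\hat Q(z)-Q_h^*(z)|\le|S_z-q_zV_{h+1}^*|+d_\cV(q_z,P_z)\le\gamma_0+\eta+\tfrac65\eta\le3(H-h)\eta .
\]
At the root this is at most $\epsilon$. The last inequality has slack $4\eta/5\ge2\cdot\epsilon/(8H)$, which proves the claim in Remark~\ref{rem:robust}.

\medskip\noindent\emph{The policy.}
At each step, $\hat\pi$ runs the algorithm afresh at the current state, with accuracy $\epsilon/(4H)$ and failure probability $\epsilon/(2H^2)$, and takes a greedy action. Each term of~\eqref{eq:pdl} then has expectation at most $2\cdot\epsilon/(4H)+H\cdot\epsilon/(2H^2)=\epsilon/H$. This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:spaces}}
Fix $x_1,\dots,x_n$ and write $\mathcal R(\mathcal G)=\EE\sup_{g\in\mathcal G}\sum_i\xi_ig(x_i)$. If $0\in\mathcal G$, then inserting an absolute value inside the supremum at most doubles this quantity.

For the unit ball of $\mathcal H_k$, we have $\mathcal R=\EE\|\sum_i\xi_ik(x_i,\cdot)\|_{\mathcal H_k}\le\sqrt n$. For the unit ball of $\mathcal B$, the supremum is attained at a single neuron or its negative. Contraction then gives
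\[
\mathcal R\le2\,\EE\max\Big\{\Big\|\sum_i\xi_ix_i\Big\|,\Big|\sum_i\xi_i\Big|\Big\}\le2\sqrt{2n}\le3\sqrt n .
\]
By the identity $\max\{f,g\}=(f+g)/2+|f-g|/2$ and contraction, the class of pointwise maxima of two classes $\mathcal G$ and $\mathcal G'$ has $\mathcal R\le\mathcal R(\mathcal G)+\mathcal R(\mathcal G')$. Since $\mathcal K_H$ is $1$-Lipschitz, $\mathcal R(\cV)\le3AR\sqrt n$. As $0\in\cV$ and $V_h^*\in\cV$, the first assertion follows.

Now assume~\eqref{eq:LHE}. The unit ball of $\cF$ is convex and symmetric. It is also closed for pointwise convergence, by weak compactness in $\mathcal H_k$ and by weak-$*$ compactness of the representing measures in $\mathcal B$. Hence it contains pointwise averages of its elements, and
\[
\Big\|\int p_h(\cdot,a,x')W(x')\rmd\rho_{h,a}(x')\Big\|_\cF\le K_p\|W\|_{1,\rho_{h,a}} .
\]
Taking $W=V_{h+1}^*$ gives $\|Q_h^*(\cdot,a)\|_\cF\le K_r+HK_p$. Since $\rho_{h,a}\le A\rho_h$, we also get~\eqref{eq:smoothing}. Finally, $p_h\le K_p$ pointwise. So the density of $\bP_h(\,\cdot\cond x,a)$ with respect to $\rho_h$ is at most $AK_p$, and so is its second moment.\qed

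\subsection{Proof of Theorem~\ref{thm:fqi}}\label{sec:prooffqi}
Taking $W$ to be an indicator in Assumption~\ref{assu:smooth} shows that $\bP_h(\,\cdot\cond x,a)\le K\rho_h$. In particular,
\begin{equation}\label{eq:dominate}
\bP_hW^2\le K\|W\|_{2,\rho_h}^2,\qquad \bP_h|W|\le\sqrt K\,\|W\|_{2,\rho_h}\qquad\text{pointwise}.
\end{equation}

\noindent\emph{Evaluating the lookahead.}
Condition on the functions fitted so far. We evaluate $V_h^j(x)$ to accuracy $t\in(0,H]$ recursively. If $j=0$ or $h=H+1$, the value is zero. Otherwise, for each action $a$, we query the reward and apply Lemma~\ref{lem:multilevel} with a single weight function $w=1$ and
\[
\mu=\bP_h(\,\cdot\cond x,a),\qquad\chi=1,\qquad V=V_{h+1}^{j-1},\qquad\eta=t/2,\qquad\gamma_l=2^lt/2 .
\]
Here $L$ is the least index with $\gamma_L\ge H$, and $U_l(i)$ is a recursive evaluation of $V_{h+1}^{j-1}(X_i)$ to accuracy $\gamma_l$. If no application of the lemma meets its exceptional event, then induction on $j$ shows that $(\bP_hV_{h+1}^{j-1})(x,a)$ is obtained to accuracy $\gamma_0+\eta=t$. By~\eqref{eq:implicit}, so is $V_h^j(x)$.

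We use common values of $\lambda$ and $\Lambda$, chosen below. We claim that the evaluation takes at most $D^j(H/t)^2$ calls, where now $D=cA\lambda\Lambda^3$. Indeed, $N_l\le c\lambda\Lambda^2(\gamma_l/t)^2$, and $\gamma_l<H$ for $l<L$. By induction, the number of calls is at most
\[
A\Big[1+\sum_{l<L}N_l\big(1+D^{j-1}(H/\gamma_l)^2\big)\Big]\le D^j(H/t)^2,
\]
provided that the constant in $D$ is large enough. Step 2 of Algorithm~\ref{alg:fqi} is the same computation at depth $J+1$, without the correction, the maximum and the truncation at the top.

\medskip\noindent\emph{One regression.}
Consider the fit at $(j,h,a)$, and condition on the earlier fits. Let $W=V_{h+1}^j-V_{h+1}^{j-1}$, $f=(\bP_hW)(\cdot,a)$ and $B=B_j$. Suppose that
\begin{equation}\label{eq:residual}
\|W\|_{2,\rho_h}\le2s_{j-1}.
\end{equation}
Then $\|f\|_\cF\le B$. The variables $\zeta_i=W(x_i')-f(x_i)$ satisfy $\EE[\zeta_i\cond x_i]=0$, and $\EE\zeta_i^2\le4Ks_{j-1}^2\le B^2$ by~\eqref{eq:dominate}.

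If the evaluations are accurate, then $|y_i-W(x_i')|\le\beta B/8$. The fitted function has no larger empirical loss than $f$. So $\hat\Delta=g_{h,a}^j-f$ satisfies $\sum_i\hat\Delta(x_i)^2\le2\sum_i(y_i-f(x_i))\hat\Delta(x_i)$. Since $\|\hat\Delta\|_\cF\le2B$, we obtain $\|\hat\Delta\|_{2,\rho_{h-1}}^2\le\Gamma+\beta B^2/2$, where
\[
\Gamma=\sup_{\|\Delta\|_\cF\le2B}\Big[\rho_{h-1}\Delta^2-\frac1n\sum_i\Delta(x_i)^2\Big]+2\sup_{\|\Delta\|_\cF\le2B}\frac1n\sum_i\zeta_i\Delta(x_i)\ \ge0 .
\]

Put $R_n=Mn^{-1/p}\le(\beta\delta'/64)^2$. By symmetrization and contraction, the first supremum has expectation at most $16B^2R_n$. For the second, we symmetrize and split $\zeta_i$ according to whether $|\zeta_i|\le T$, where $T=B/\sqrt{R_n}$. Contraction for the bounded part, and $\EE|\zeta_i|\mathbf 1_{|\zeta_i|>T}\le B^2/T$ for the rest, bound its expectation by
\[
4B(TR_n+B^2/T)=8B^2\sqrt{R_n}.
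\]
Thus $\EE\Gamma\le32B^2\sqrt{R_n}\le\delta'\beta B^2/2$. By Markov's inequality, outside an event of probability $\delta'$, accurate evaluations imply
\begin{equation}\label{eq:fit}
\|g_{h,a}^j-f\|_{2,\rho_{h-1}}^2\le\beta B_j^2=\frac{s_j^2}{H^2KA}.
\end{equation}

\noindent\emph{Error propagation.}
Suppose that no exceptional event occurs. We prove, in the order in which the functions are constructed, that
\begin{equation}\label{eq:induct}
\|V_h^j-V_h^*\|_{2,\rho_{h-1}}\le s_j\qquad(2\le h\le H).
\end{equation}
This is clear for $j=0$ and for $h=H$. At $(j,h)$, the earlier instances of~\eqref{eq:induct} imply~\eqref{eq:residual}, and hence~\eqref{eq:fit}. Define
\[
e_h=|V_h^j-V_h^*|,\qquad \ell_h=\max_a\big|g_{h,a}^j-\bP_h(V_{h+1}^j-V_{h+1}^{j-1})(\cdot,a)\big|,\qquad b_h=\sup_{x,a}(\bP_he_{h+1})(x,a).
\]
By~\eqref{eq:implicit}, $e_h\le\ell_h+b_h$. By~\eqref{eq:fit}, $\|\ell_h\|_{2,\rho_{h-1}}\le s_j/(H\sqrt K)$. The same bounds hold at all later steps of round $j$. So~\eqref{eq:dominate} gives $b_h\le s_j/H+b_{h+1}$, with $b_H=0$. Therefore $\|e_h\|_{2,\rho_{h-1}}\le(H-h+1)s_j/H$, which proves~\eqref{eq:induct}.

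In particular, $|r_h+\bP_hV_{h+1}^J-Q_h^*|\le\sqrt K\,s_J=\epsilon/2$ everywhere. The output thus has error at most $\epsilon$.

\medskip\noindent\emph{Cost and failure probability.}
Algorithm~\ref{alg:fqi} requests at most $2JHAn+1$ evaluations, each with $t\ge\beta\epsilon/16$. The recursion at most halves $t$ at each depth, so we may take $\Lambda=c(J+\ln(H/(\beta\epsilon)))$. The total number of calls is at most
\[
cJHA\,n\,D^{J+1}H^2\beta^{-2}\epsilon^{-2}.
\]
Every application of Lemma~\ref{lem:multilevel} has its own reward query, so this also bounds the number of applications. Hence $\lambda=c_{p,\alpha}\ln(2MKHA/\epsilon)$ makes their total exceptional probability at most $1/8$. The regressions contribute at most $JHA\delta'=1/8$.

The parameter $\theta$ enters $n\beta^{-2}$ through the factor $\theta^{-4p-4}\le(2H\sqrt K/\epsilon)^{\alpha/2}$. Also, $D^{J+1}\le c_{p,\alpha}A^{J+1}(MKHA/\epsilon)^{\alpha/2}$. The stated bounds follow.\qed

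\section{Sample Complexity of Planning and of Learning a Policy}
This section gives two lower bounds. The first shows that the dependence of Theorem~\ref{thm:main} on the value class and the accuracy is optimal. The second shows that the improvement over~\cite{LHE} requires calls at decision time. Both allow calls at arbitrary states.

\bigskip\noindent\textbf{Sample Complexity of Planning}:
We hide a combination lock behind large observations, in the spirit of the lower bounds in~\cite{KAL}. Encoding the observations by polynomials keeps the value class small.

\begin{thm}\label{thm:lower}
Let $p\ge2$, $M\ge1$, $H,A\ge2$ and $\epsilon\in(0,1/3]$. Let $n$ be a positive integer with
\[
20\,n\ln(2n)\le\Big(\frac{MH}{3\epsilon}\Big)^p,\qquad 10\,n\le A^{H-1}.
\]
There are a class $\cV$ and a family of MDPs satisfying Assumptions~\ref{assu:class} and~\ref{assu:cover}, with constants $M$, $p$ and $C=2$, with the following property. No algorithm making at most $n$ calls estimates $V_1^*$ at a given state to accuracy $\epsilon$, with probability at least $2/3$, on every member of the family.
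\end{thm}

\begin{proof}
Let $\bF$ be a finite field with $100n^2\le|\bF|\le200n^2$, and identify $\bS$ with $\bF^2$. An MDP is specified by a bit $\sigma$, actions $a_1^*,\dots,a_{H-1}^*$, and polynomials $t_2,\dots,t_H$ over $\bF$ of degree less than $n$. A state $(y,b)$ is \emph{marked} at step $h\ge2$ if $b=t_h(y)$. At step $1$, all states are marked if $\sigma=1$ and none is marked if $\sigma=0$.

For $h<H$, taking $a_h^*$ at a marked state leads to a uniformly random marked state. Every other pair leads to a uniformly random unmarked state. The only nonzero reward is $3\epsilon$, at the marked states of step $H$. The state returned at step $H$ is uniform on $\bS$. Thus $V_h^*$ is $3\epsilon$ times the indicator of the marked states, and $V_1^*=3\epsilon\sigma$.

Each step has at most two transition laws, so Assumption~\ref{assu:cover} holds with $C=2$ for their average. Let
\[
\cV=\{3\epsilon\,\mathbf 1_{b=t(y)}:\ \deg t<n\}.
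\]
Then $|\cV|=|\bF|^n$ and $2\ln(2|\cV|)\le20n\ln(2n)$. By Massart's finite class bound~\cite{SSBD}, the Rademacher complexity on any $m$ points is at most
\[
3\epsilon\min\Big\{1,\sqrt{2\ln(2|\cV|)/m}\Big\}\le3\epsilon\big(20n\ln(2n)/m\big)^{1/p}\le MHm^{-1/p}.
\]
So Assumption~\ref{assu:class} holds.

Fix $\sigma$, and choose the actions and polynomials independently and uniformly. A call at step $h<H$ can be answered as follows. First check whether the queried state is marked. Then draw $y'$ uniformly and return $(y',t_{h+1}(y')+s)$, where $s=0$ if the next state is to be marked and $s$ is uniform on $\bF\setminus\{0\}$ otherwise. Each polynomial is evaluated at most $n$ times, and its values at any $n$ distinct points are independent and uniform. We may therefore replace the $t_h$ by uniformly random functions, sampled when needed, without changing the law of the transcript.

Say that a query is \emph{legitimate} if it is at step $1$ and $\sigma=1$, or if its state was earlier returned as a marked state for that step. Stop the run as soon as one of the following occurs:
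\begin{enumerate}[(i)]
\item the drawn $y'$ has already appeared as the first coordinate of a query or an answer;
\item a query that is not legitimate is made at a marked state;
\item a legitimate query is made at step $H$.
\end{enumerate}
We couple this run with a \emph{blank} run, in which all rewards are zero and all answers $(y',b')$ are independent and uniform. When $y'$ is new, we use the blank answer and set $t_{h+1}(y')=b'-s$, which has the correct law. The two runs agree until we stop, and the blank run is independent of the $a_h^*$.

The probability of stopping by (i) is at most $\sum_{i=1}^n(2i-1)/|\bF|=n^2/|\bF|$. For (ii), condition on the past, including the marks, and consider a query $(y,b)$ that is not legitimate. At step $1$ it is unmarked. At a step $h\ge2$, if a marked state with first coordinate $y$ was returned for that step, then the query is unmarked. Otherwise $t_h(y)$ is uniform on at least $|\bF|-n$ values. So (ii) has probability at most $n/(|\bF|-n)$. For (iii), note that until (i) occurs, each query at step $H$ has at most one chain of ancestors leading back to step $1$. Legitimacy requires the actions on this chain to be $a_1^*,\dots,a_{H-1}^*$. By the independence of the blank run, (iii) has probability at most $nA^{-(H-1)}$.

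The three probabilities sum to less than $1/8$. So the transcripts for $\sigma=0$ and $\sigma=1$ are within total variation distance $1/4$. An algorithm as in the statement would distinguish $V_1^*=0$ from $V_1^*=3\epsilon$ with probability $2/3$ under both, which requires distance at least $1/3$.
\end{proof}

Take $A=2$ and $H$ of order $p\ln(2M/\epsilon)$. Then Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst-case cost of planning is $(M/\epsilon)^p$, up to logarithmic factors and constants depending on $p$. Letting $M$ be large shows that Assumption~\ref{assu:cover} alone does not prevent a cost of order $A^{H-1}$.

Assumption~\ref{assu:class} alone is also insufficient. In a deterministic $A$-ary tree with one rewarding leaf, each $Q_h^*(\cdot,a)$ has norm at most $1$ for the kernel $\mathbf 1_{x=y}$. Yet detecting the leaf takes $\Omega(A^{H-1})$ calls, as in~\cite{KMN}.

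\bigskip\noindent\textbf{Sample Complexity of Learning a Policy}:
An \emph{$(n,m)$-agent} makes at most $n$ calls before it sees the initial state and at most $m$ further calls before each action. Its \emph{loss} is the optimal expected total reward minus its own. Fitted Q-iteration is the case $m=0$.

\begin{thm}\label{thm:tradeoff}
For all $n\ge1$ and $m\ge0$, there is a family of MDPs with $H=A=2$ and a known initial distribution such that every $(n,m)$-agent has loss at least
\[
\tfrac1{24}\min\{n^{-1/4},m^{-1/2}\}
\]
on some member. All members satisfy~\eqref{eq:LHE} with $K_r=K_p=2$ and known $\rho_{h,a}$, both for the Barron space and for the kernel $k(x,y)=(1+x\cdot y)/2$.
\end{thm}

\begin{proof}
We use Assouad's method~\cite{Tsybakov}. Let $N=\lceil8\max\{\sqrt n,m\}\rceil$ and $\gamma=1/(4\sqrt N)$. Let $\bS$ be the unit sphere of $\bR^{N+1}$, with basis $e_0,\dots,e_N$, and let $\bA=\{\pm1\}$. The initial state is uniform on $\{e_1,\dots,e_N\}$. For $\vartheta\in\{\pm1\}^N$, set
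\[
\bP_1(\pm e_0\cond x,a)=\frac12\pm a\gamma\sum_{i=1}^N\vartheta_ix_i,\qquad r_1=0,\qquad r_2(x,a)=\frac{1+x_0}2 .
\]
These probabilities lie in $[1/4,3/4]$. Let every $\rho_{h,a}$, and $\bP_2$, be uniform on $\{\pm e_0\}$. The densities have the form $1+w\cdot x$ with $\|w\|\le1/2$. An affine function $b+w\cdot x$ has RKHS norm at most $(2b^2+2\|w\|^2)^{1/2}$ and Barron norm at most $|b|+2\|w\|$, so~\eqref{eq:LHE} holds. Since $Q_1^*(e_i,a)=1/2+a\gamma\vartheta_i$, a wrong first action loses $2\gamma$.

Fix the initial state $e_i$, and compare $\vartheta$ with the vector obtained by flipping $\vartheta_i$. A call at step $1$ and state $x$ contributes at most $(2\gamma x_i)^2/(3/16)\le22\gamma^2x_i^2$ to the Kullback--Leibler divergence. Calls at step $2$ contribute nothing. The training phase does not depend on $i$, and $\sum_ix_i^2\le1$. By the chain rule, the divergence between the transcripts up to the first action, averaged over $i$ and $\vartheta$, is at most
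\[
22\gamma^2\Big(\frac nN+m\Big)=\frac{22}{16}\Big(\frac n{N^2}+\frac mN\Big)\le\frac15 .
\]
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. So the first action is wrong with average probability at least $1/4$, and the average loss is at least $\gamma/2=1/(8\sqrt N)$. The claim follows from $N\le9\max\{\sqrt n,m\}$.
\end{proof}

Consider the kernel setting of~\cite{LHE} with known $\rho_{h,a}$, fixed $H$, $A$, $K_r$ and $K_p$, and unrestricted dimension. Their theorem gives loss $\tilde O(n^{-1/4})$, and Theorem~\ref{thm:main} gives loss $\tilde O(m^{-1/2})$. By Theorem~\ref{thm:tradeoff}, the better of the two rates cannot be improved beyond logarithmic factors.

\section{Conclusion and Discussion}
We have shown that, with a simulator, optimal values and near-optimal actions in high-dimensional kernel and neural network models can be computed at the Monte Carlo rate, at a cost polynomial in the episode length. The value class is used to fit integration weights, so its cost is that of uniform convergence rather than that of regression. This use of the class also removes the need for Bellman closure and for given sampling distributions. The rate $n^{-1/4}$ remains optimal for policies that must act without the simulator.

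Several questions are left open. Firstly, we have not optimized the powers of $H$ and $A$, and our lower bounds do not match them. Secondly, the polynomial-time method of Theorem~\ref{thm:fqi} needs stronger assumptions than Theorem~\ref{thm:main}, and we do not know whether this gap is inherent. Thirdly, Assumption~\ref{assu:cover} concerns individual transitions. It would be interesting to determine the optimal exponent when only the state distributions generated by policies are covered, since that condition admits some nearly deterministic dynamics.

\end{document}
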